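# Sampling Squares the Cost: Worst-Case Run Bounds for Node Embeddings in DropGNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many runs a Dropout Graph Neural Network (DropGNN) needs to tell two neighborhoods of a node apart. Suppose that two neighborhoods of size $\gamma$ can be separated by trying all $O(\gamma^k)$ ways of dropping at most $k$ nodes. For every fixed $k$, we show that freshly sampled dropouts need $\widetilde\Theta(\gamma^{2k})$ runs for the same task in the worst case, when the dropout probability may be tuned to the pair. We prove two complementary lower bounds. The first holds at each fixed depth $d\ge3$, allows nodes to be removed or marked, and allows dropout probabilities that depend on Weisfeiler-Lehman colors. The second concerns the removal of uniformly chosen nodes, and holds for networks of unlimited depth on graphs of bounded degree. When the number of removed nodes may be chosen in each run, it is tight up to a factor $2^{O(k)}$, for all $k$ up to a small constant fraction of $\gamma$.

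## 1 Introduction

Message passing Graph Neural Networks (GNNs) cannot separate neighborhoods that look the same to the Weisfeiler-Lehman (WL) test. Papp, Martinkus, Faber and Wattenhofer [1] proposed DropGNNs to get past this limit. A DropGNN executes a GNN $r$ times, removes each node with probability $p$ in each run, and aggregates the $r$ embeddings. The number of runs is therefore the price of the added expressiveness.

The analysis in [1] measures this price by how often each set of nodes is dropped. In a neighborhood of size $\gamma$, after $O(\gamma\log\gamma)$ runs every single-node dropout has occurred about as often as expected. After $O(\gamma^2)$ runs, each of them is also more frequent than any particular larger dropout. The first bound suggests that sampling is about as cheap as dropping the nodes one by one.

However, the network does not see which nodes were dropped. It only sees an embedding, and many dropouts, even of different sizes, can produce the same one. The evidence that separates two neighborhoods may then be a tiny change in the frequency of a common embedding. Enumeration counts this frequency exactly, while sampling has to estimate it. One may hope to amplify the evidence by dropping more nodes, by varying $p$ between runs, or by adding layers. We show that in the worst case this is impossible.

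**Our contributions.** We work in the node-level setting of the theory in [1]. We call two neighborhoods *$k$-separable* if the enumeration of all dropouts of at most $k$ nodes separates them. For constant error probability, we prove the following.

- For fixed $k$, every $k$-separable pair is separated by a DropGNN with $O(\gamma^{2k}\log^{2k}\gamma)$ runs and a suitable $p$. If we may fix the number of dropped nodes instead, $O(\gamma^{2k})$ runs suffice.
- For fixed $k$ and $d\ge3$, some $k$-separable pairs require $\Omega(\gamma^{2k})$ runs of any $d$-layer DropGNN. This also holds if nodes are marked instead of removed, and if their dropout probabilities depend on their WL colors.
- For a constant $c>0$ and every $k\le c\gamma$, some $k$-separable pairs of bounded degree require $(c\gamma/k)^{2k}$ runs at any depth, when uniformly chosen nodes are removed.

In particular, the full power of single-node dropouts costs $\widetilde\Theta(\gamma^2)$ runs, so the near-linear bound of [1] cannot be strengthened to a guarantee of separation.

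## 2 Related Work

Several architectures enumerate node-deleted subgraphs [3, 4]. Papp and Wattenhofer [2] study the hierarchy obtained by removing or marking up to $k$ nodes, and construct pairs that defeat each of its levels. To save work, the subgraphs can be sampled at random [4] or selected by a learned policy [5]. Our question is how many samples are needed to retain a given level of the hierarchy.

The closest lower bound is due to Nerem et al. [6]. They show that WL with $s$ random colors needs $\exp(\Omega(n/s^{10}))$ trials on certain $n$-node pairs. Their construction feeds blocks of short cycles into the parity gadgets of Cai, Fürer and Immerman [7], as our second construction does. In their pairs, all of a large number of inputs must be perturbed before any difference appears. Ours must be separable by only $k$ dropouts, and yet stay hard however many nodes are dropped.

McGregor and Sengupta [8] show that reconstructing a graph from random induced subgraphs can take $\exp(\Omega(n))$ samples at a constant deletion rate. There the observer sees the whole surviving graph, so the problem would be trivial if the rate could be chosen. We are not aware of earlier matching bounds on the number of runs for $k$-separable pairs.

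Our proofs use several known ideas. Polynomial inequalities are a standard source of upper bounds in trace reconstruction [9], and equal power sums [16] have been linked to its hard instances [10]. Randomly shuffled product distributions are studied in [11]. The product formula in Appendix D is the XOR lemma of Sahai and Vadhan [12], in its version for triangular discrimination [13].

## 3 DropGNNs and their runs

### 3.1 About the model

A *neighborhood* is a finite simple graph with a root $u$. Its *size* is the number of other nodes. When comparing two neighborhoods, we make their sizes equal by adding isolated nodes. All of our constructions have identical features on all nodes.

The WL color $c_0(v)$ is the feature of $v$, and $c_{\ell+1}(v)$ consists of $c_\ell(v)$ and the multiset of the colors $c_\ell$ of its neighbors. The embedding of $u$ in a $d$-layer GNN is a function of $c_d(u)$, and this function can be made injective [14].

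In a run, a set $S$ of non-root nodes is dropped. Under *removal*, the *observation* is $c_d(u)$ in $G-S$. Under *marking*, it is $c_d(u)$ in $G$ after a flag is added to the features of the nodes in $S$. The theory in [1] uses removal. Its experiments set the features of dropped nodes to zero, which marking can simulate.

Let $n_j^G(\omega)$ be the number of sets $S$ of size $j$ that produce the observation $\omega$ in $G$. We say that $G$ and $H$ are *$k$-separable with $d$ layers* if $n_j^G(\omega)\ne n_j^H(\omega)$ for some $\omega$ and some $j\le k$. Enumeration separates such a pair with $\sum_{j\le k}\binom\gamma j\le(e\gamma/k)^k$ runs.

### 3.2 Schedules and run aggregation

A *schedule* selects the distribution of $S$ before each run, possibly at random and depending on earlier observations. The set $S$ is then drawn afresh. We consider two kinds.

- An *oblivious* schedule selects a number $j$ and drops a uniformly random set of $j$ nodes.
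- A *color-based* schedule drops the nodes independently. The probability for $v$ is any function of the colors $c_0(v),c_1(v),\dots$ in the unperturbed graph. For example, it may be computed by another standard GNN.

Both kinds include the original DropGNN, even with a different $p$ in every run.

Run aggregation may be any function of the schedule's choices and the observations of $u$. The network *separates $G$ and $H$ with error $1/t$* if it names the correct input with probability at least $1-1/t$ in both cases. Throughout, $t\ge3$ and $q=1-p$.

We measure the information in one run by the Le Cam distance, also called triangular discrimination:
$$L(P,Q)=\frac12\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{P(\omega)+Q(\omega)}.$$

**Lemma 1.** *Suppose that for every choice available to the schedule, the distributions of the observation in $G$ and $H$ have distance $L\le\varepsilon\le\frac12$. Then separation with error $1/t$ requires at least $\ln t/(40\varepsilon)$ runs.*

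This is a standard argument, which we include in Appendix A.

### 3.3 A motivational example

Let $d=2$. In $G$, the root has two neighbors, each with $N$ leaves of its own. To obtain $H$, we merge a leaf of the first neighbor with a leaf of the second. Dropping the merged node lowers the degrees of both neighbors, which no single dropout in $G$ does. Hence the pair is $1$-separable.

Now drop the nodes independently with probability $0<p<1$. Let $X$ and $Y$ count the leaves lost by the two neighbors. In $G$, these are independent binomials. Two tied Bernoulli bits have density $1+(b-p)(b'-p)/(pq)$ with respect to two independent ones. Averaging over the $N^2$ possible merges, the law of $(X,Y)$ in $H$ has density
$$1+\frac{(X-pN)(Y-pN)}{pqN^2}$$
with respect to its law in $G$. The second term has mean square exactly $1/N^2$, whatever $p$ is. Thus $L\le1/(2N^2)$, and $\Omega(\gamma^2)$ runs are needed. For $p\approx1/\gamma$ the decisive dropout occurs once in $O(\gamma)$ runs, but the much more frequent losses of two separate leaves look just like it.

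This example is easy to defeat. A third layer sees the degree of the merged node, and a color-based schedule can drop this node alone. Each of our two lower bounds closes one of these routes, for every $k$.

## 4 Theoretical analysis

### 4.1 Sufficient number of runs

**Theorem 1.** *Let $1\le k\le\gamma$, and let $G$ and $H$ have size $\gamma$ and be $k$-separable with $d$ layers, under removal or under marking. In the same model, a $d$-layer network separates them with error $1/t$*

*(a) in $O\big((e\gamma/k)^{2k}\ln t\big)$ runs that each drop a uniformly random set of a suitable size $j\le k$;*

*(b) in $\big(C\frac\gamma k\ln\frac{e\gamma}k\big)^{2k}\ln t$ runs that each drop the nodes independently with a suitable probability $p$.*

*Here $C$ is an absolute constant, and $j$ and $p$ may depend on the pair.*

In both cases, run aggregation only has to count the occurrences of one embedding. The difficulty in (b) is that dropouts of different sizes can cancel each other's contribution. Appendix B shows that they cannot do so for all $p$ at once.

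### 4.2 Required number of runs at a fixed depth

**Theorem 2.** *Fix $k\ge1$ and $d\ge3$. For every sufficiently large $\gamma$, there are two neighborhoods of size at most $\gamma$ with the following properties, under removal as well as marking.*

- *They are $k$-separable with $d$ layers.*
- *Every $d$-layer network with a color-based schedule needs $\Omega_{k,d}(\gamma^{2k}\ln t)$ runs to separate them with error $1/t$.*

The construction replaces the merge in our example with a rewiring that preserves all WL colors, so a schedule cannot aim at the rewired nodes. We then use $2^{k-1}$ copies of this gadget, with different numbers of rewirings. In the two graphs, these numbers have equal power sums below degree $k$, which cancels the first $k-1$ orders of the signal. The proof is in Appendix C.

### 4.3 Required number of runs at any depth

Theorem 2 uses nodes of large degree, and it relies on the limited depth of the network. For removal under oblivious schedules, neither is necessary.

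**Theorem 3.** *There is an absolute constant $c>0$ such that for all integers $k$ and $\gamma$ with $1\le k\le c\gamma$, there are two neighborhoods of size at most $\gamma$ and maximum degree $26$ with the following properties under removal.*

- *They are $k$-separable with $O(\log\gamma)$ layers.*
- *Every network of any depth with an oblivious schedule needs at least $(c\gamma/k)^{2k}\ln t$ runs to separate them with error $1/t$.*

The two graphs differ in the parity of a collection of bits. Of these, $k$ are *hidden*. They are invisible without dropouts, and a single dropout reveals one of them only with a bias of order $k/\gamma$. The other $\Theta(\gamma)$ bits are *fragile*. They are visible without dropouts, but each is erased when one particular node is removed. A run with few dropouts learns little about the hidden bits, and a run with many dropouts almost surely loses a fragile bit. Appendix D shows that the best compromise yields $L\le(O(k)/\gamma)^{2k}$.

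For fixed $k$, Theorems 1 and 3 show that the worst-case number of runs under removal is $\Theta(\gamma^{2k}\ln t)$ for oblivious schedules. For independent dropouts, it is the same up to a factor $O(\log^{2k}\gamma)$. At the other extreme, they show that the pairs that dropouts can separate at all need $2^{\Theta(\gamma)}$ runs in the worst case, for constant error.

## 5 Conclusion

For node embeddings, freshly sampled dropouts need the square of the number of runs that enumeration uses, in the worst case and up to logarithmic factors for fixed $k$. When the full power of $k$-dropouts is required, enumeration is therefore the better method.

Our results are worst-case statements, and they are consistent with the small run counts that work well in the experiments of [1]. They do not cover architectures that follow many nodes across runs, such as a graph readout applied after run aggregation. We leave open whether the logarithm in Theorem 1(b) is necessary, and whether the exponent $2k$ persists at unlimited depth for marking or for color-based schedules.

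## A The Le Cam distance

We read $0/0$ as $0$. The *affinity* of two distributions is $\operatorname{aff}(P,Q)=\sum\sqrt{PQ}$. Since $P+Q\le(\sqrt P+\sqrt Q)^2\le2(P+Q)$, we have
$$1-\operatorname{aff}(P,Q)\le L(P,Q)\le2\big(1-\operatorname{aff}(P,Q)\big).\tag{1}$$
We use three further facts.

**(F1)** Let $\Phi$ be a map, $g$ a nonnegative measure, and $f$ a signed measure that vanishes wherever $g$ does. Cauchy-Schwarz on each fiber gives $\sum(\Phi f)^2/(\Phi g)\le\sum f^2/g$, where $\Phi f$ denotes the image measure. In particular, applying a function to the outcome cannot increase $L$.

**(F2)** If a function $J$ of the outcome has the same law under $P$ and $Q$, then directly from the definition,
$$L(P,Q)=\sum_j\Pr[J=j]\cdot L\big(P(\cdot\mid J=j),\,Q(\cdot\mid J=j)\big).$$

**(F3)** $L(P\otimes Q,\,Q\otimes P)\le4L(P,Q)$. This follows from (1), since affinity is multiplicative.

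**Proof of Lemma 1.** Condition on the private randomness of the network, which has the same law for both inputs. After any history of observations, the two laws of the next observation have affinity at least $1-\varepsilon$ by (1). By induction, the two laws of the whole transcript have affinity at least $(1-\varepsilon)^r\ge e^{-2\varepsilon r}$. This bound is preserved when we average over the private randomness.

Let $\alpha,\beta\le1/t$ be the two error probabilities. By Cauchy-Schwarz on the two decision regions, the affinity is at most
$$\sqrt{(1-\alpha)\beta}+\sqrt{\alpha(1-\beta)}\le\frac{2\sqrt{t-1}}t\le t^{-1/20},$$
where we use $t\ge3$. Hence $2\varepsilon r\ge(\ln t)/20$. ∎

## B Proof of Theorem 1

Suppose that the probabilities of an observation $\omega$ in $G$ and $H$ differ by at least $\eta$. By Hoeffding's inequality, comparing the frequency of $\omega$ with the midpoint of these probabilities has error at most $1/t$ after $\lceil2\eta^{-2}\ln t\rceil$ runs.

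Choose $\omega$ as in the definition of $k$-separability. Let $b_i=n_i^G(\omega)-n_i^H(\omega)$, and let $j\le k$ be the least index with $b_j\ne0$. If we drop a uniform set of size $j$, the gap is at least $1/\binom\gamma j\ge(k/(e\gamma))^k$. This proves (a).

For (b), the choice $p=0$ works if $j=0$, so let $j\ge1$. The gap at probability $p$ is the absolute value of
$$D(p)=\sum_i b_i\,p^i(1-p)^{\gamma-i},\qquad |b_i|\le\binom\gamma i .$$
Put $\lambda=\ln(e\gamma/j)\ge1$, $n=\lceil12j\lambda\rceil\le13j\lambda$, and $p_0=n/(e^3\gamma)$. Since $j\lambda\le\gamma$, we have $p_0\le13/e^3<1$.

For complex $z$ with $|z|=n/\gamma$, we have $|D(z)|\le(|z|+|1-z|)^\gamma\le e^{2n}$. By Cauchy's estimate, the coefficient of $z^i$ in $D$ has absolute value at most $e^{2n}(\gamma/n)^i$. Let $Q$ consist of the terms of $D$ of degree at most $n$. On $[0,p_0]$,
$$|D-Q|\le e^{2n}\sum_{i>n}e^{-3i}\le e^{-n}.$$

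V. Markov's inequality [15] implies that a real polynomial $Q$ of degree at most $n$ satisfies
$$\max_I|Q^{(j)}|\le\frac1{j!}\Big(\frac{2n^2}{|I|}\Big)^j\max_I|Q|$$
on every interval $I$. By the minimality of $j$, we have $|Q^{(j)}(0)|=j!\,|b_j|\ge j!$. Using $j!\ge(j/e)^j$, we obtain
$$\max_{[0,p_0]}|Q|\ge\frac{(j!)^2}{(2e^3n\gamma)^j}\ge\Big(\frac j{26e^5\lambda\gamma}\Big)^j=:\eta_j .$$
Since $52e^5\le e^9$, and both $\lambda$ and $\gamma/j$ are at most $e^\lambda$, we have $\eta_j/2\ge e^{-11j\lambda}\ge e^{-n}$. Thus $|D(p)|\ge\eta_j/2$ for some $p\le p_0$.

Finally, the derivative of $\ln(1/\eta_j)$ with respect to $j$ is $\ln(26e^5\lambda\gamma/j)-1-1/\lambda>0$. Hence $\eta_j\ge\eta_k$, which proves (b). ∎

## C Proof of Theorem 2

In this appendix, constants may depend on $k$ and $d$, but not on $N$ or $p$.

### C.1 The construction

Let $W=2^k$ and $m=2^{k-1}$. Following Prouhet [16], split $\{0,\dots,W-1\}$ into the sets $A_0$ and $A_1$ of numbers with even and odd binary digit sum. Both have $m$ elements, and
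$$\sum_{a\in A_0}x^a-\sum_{a\in A_1}x^a=\prod_{i=0}^{k-1}\big(1-x^{2^i}\big)$$
has a zero of order exactly $k$ at $x=1$. Therefore
$$\sum_{a\in A_0}\binom aj=\sum_{a\in A_1}\binom aj\quad\text{holds for } j<k \text{ and fails for } j=k.\tag{2}$$
The power sums of the two sets thus agree below degree $k$. By Newton's identities, so does every symmetric polynomial of degree below $k$ in their $m$ elements.

The *gadget with parameter $a$* has a node $w$ adjacent to nodes $v_1,v_2$, and a node $w'$ adjacent to nodes $v_3,v_4$. It also has four *bundles* of degree-two nodes, which we call *connectors*:

| Bundle | Neighbors of each connector | Number of connectors |
|---|---|---|
| 1 | $v_1,v_2$ | $N+a$ |
| 2 | $v_3,v_4$ | $N+a$ |
| 3 | $v_1,v_3$ | $N-a$ |
| 4 | $v_2,v_4$ | $N-a$ |

For $s\in\{0,1\}$, the graph $G_s$ has a path of $d-3$ edges from $u$ to a node $o$, and one gadget for each $a\in A_s$. The node $o$ is adjacent to $w$ and $w'$ in every gadget. Both graphs have size $d-3+m(4N+6)$. We take the largest $N$ for which this is at most $\gamma$, so $N=\Theta(\gamma)$.

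Each $v_i$ is adjacent to $2N$ connectors, whatever $a$ is. Hence the number of neighbors that a node has at each distance from $u$ depends only on its own distance from $u$. By induction, the same holds for all of its WL colors, across both graphs. A color-based schedule can therefore only select one probability for each distance.

### C.2 Separability

Under removal, consider the event that some walk of length $d-2$ from $u$ ends at a node with two neighbors of degree $2N+1-k$. This event is determined by $c_d(u)$.

For large $N$, only the nodes $v_i$ can have this degree, so the walk ends at some $w$ or $w'$. If $|S|=k$, the event therefore occurs exactly when $S$ is contained in bundle 1 or in bundle 2 of a single gadget. The number of such sets in $G_s$ is
$$2\sum_{a\in A_s}\binom{N+a}k=2\sum_{j=0}^k\binom N{k-j}\sum_{a\in A_s}\binom aj .$$
By (2), this differs for $s=0$ and $s=1$. The observation under marking determines the one under removal, since marked nodes can be ignored. So the pair is $k$-separable in both models.

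### C.3 The information in one run

Connectors are at distance $d$ from $u$. They affect the observation only through the vector $X=(X_1,\dots,X_4)$ of each gadget, where $X_i$ counts the dropped connectors at $v_i$. Let $R_a$ be the law of $X$ for parameter $a$, when connectors are dropped with probability $p$.

Permuting the parameters among the gadgets gives an isomorphic neighborhood, so we may assign them by a uniformly random permutation $\pi$. The dropouts of the other nodes are independent of the vectors $X$, and have the same law in both graphs. By (F1), (F2) and Lemma 1, it suffices to prove
$$L(P_0,P_1)=O(N^{-2k}),\qquad\text{where }P_s=\mathbb E_\pi\bigotimes_{i=1}^mR_{a_{\pi(i)}}\text{ for }A_s=\{a_1,\dots,a_m\}.\tag{3}$$
Replacing each $X_i$ by $2N-X_i$ exchanges $p$ and $q$, and the case $p=0$ is trivial. So we assume $0<p\le\frac12$.

**Expanding in the parameter.** We identify finitely supported signed measures with their generating polynomials. In four variables $y_1,\dots,y_4$, let
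$$\alpha=(q+py_1)(q+py_2),\qquad\beta=(q+py_3)(q+py_4),$$
$$\delta=pq\big[(y_3-1)(y_4-1)-(y_1-1)(y_2-1)\big].$$
The numbers of dropped connectors in the four bundles have law $\alpha^{N+a}\beta^{N-a}$. The map $\Phi$ from these bundle counts to $X$ acts on polynomials by the substitution
$$(y_1,y_2,y_3,y_4)=(x_1x_2,\ x_3x_4,\ x_1x_3,\ x_2x_4).$$
This makes $y_1y_2=y_3y_4$, so both $\alpha-\beta$ and $\delta$ become $pq(y_1+y_2-y_3-y_4)$. Hence $\Phi\alpha=\Phi(\beta+\delta)$, and
$$R_a=\Phi\sum_{j=0}^{W-1}\binom ajf_j,\qquad f_j=\delta^j\alpha^N\beta^{N-j}.\tag{4}$$

**The size of the terms.** Write $\|f\|_\mu^2=\sum f^2/\mu$. This norm is multiplicative under tensor products. We claim that
$$\big\|(y-1)^i(q+py)^{n-i}\big\|^2_{\operatorname{Bin}(n,p)}=(pq)^{-i}\binom ni^{-1}.\tag{5}$$
To see this, take independent Bernoulli bits $b_1,\dots,b_n$ with mean $p$, and put $\xi_\ell=(b_\ell-p)/(pq)$. Then $\mathbb E[\xi_\ell y^{b_\ell}]=y-1$. The average of $\prod_{\ell\in I}\xi_\ell$ over all sets $I$ of size $i$ depends only on $\sum b_\ell$, so it is the density of the measure in (5). These $\binom ni$ products are orthogonal, each with mean square $(pq)^{-i}$, which gives (5).

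Let $\nu=\operatorname{Bin}(N+W,p)$. For $|n-N|\le W$, we have $\nu\ge q^{2W}\operatorname{Bin}(n,p)\ge4^{-W}\operatorname{Bin}(n,p)$ pointwise. For such $n$ and $i\le W$, the measure in (5) thus has $\nu$-norm $O((pqN)^{-i/2})$.

Expanding $\delta^j$ writes $f_j$ as $(pq)^j$ times a signed sum of $2^j$ products. Each product has four factors of the form (5), with orders $i,i,j-i,j-i$ and with $n=N+i,\,N+i,\,N-i,\,N-i$. Therefore
$$\|f_j\|_{\nu^{\otimes4}}=O\big((pq)^j(pqN)^{-j}\big)=O(N^{-j}).\tag{6}$$

**Cancellation.** Apply $\Phi$ to each gadget separately. By (4), we have $P_0-P_1=\Phi F$, where
$$F=\sum_{\mathbf j\in\{0,\dots,W-1\}^m}\big(\kappa_{\mathbf j}(A_0)-\kappa_{\mathbf j}(A_1)\big)\,f_{j_1}\otimes\dots\otimes f_{j_m},\qquad\kappa_{\mathbf j}(A)=\mathbb E_\pi\prod_{i=1}^m\binom{a_{\pi(i)}}{j_i}.$$
Here $\kappa_{\mathbf j}$ is a symmetric polynomial of degree at most $\sum j_i$. All terms with $\sum j_i<k$ therefore vanish. With $\mu=\nu^{\otimes4m}$, (6) gives $\|F\|_\mu=O(N^{-k})$.

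**Changing the reference measure.** Let $\widetilde P$ be the law of all $4m$ bundle counts in $G_0$, with the parameters shuffled as above, so that $\Phi\widetilde P=P_0$. Let $E$ be the event that all these counts are at most $3N/4$. Since $p\le\frac12$, Hoeffding's inequality gives $\mu(E^c)=e^{-\Omega(N)}$. For $x\le3N/4$, $|n-N|\le W$ and $N\ge7W$,
$$\frac{\operatorname{Bin}(n,p)(x)}{\nu(x)}=q^{\,n-N-W}\prod_{\ell=n+1}^{N+W}\Big(1-\frac x\ell\Big)\ge8^{-2W}.$$
Hence $\widetilde P\ge\Omega(1)\cdot\mu$ on $E$.

Write $P_0-P_1=D_1+D_2$, with $D_1=\Phi(F\mathbf 1_E)$ and $D_2=\Phi(F\mathbf 1_{E^c})$. By (F1) and Cauchy-Schwarz,
$$\sum\frac{D_1^2}{P_0}\le\sum_E\frac{F^2}{\widetilde P}=O(N^{-2k}),\qquad\sum|D_2|\le\|F\|_\mu\sqrt{\mu(E^c)}=e^{-\Omega(N)}.$$
Where $|D_1|\ge|D_2|$, the quantity $(P_0-P_1)^2/(P_0+P_1)$ is at most $4D_1^2/P_0$. Elsewhere, it is at most $|P_0-P_1|\le2|D_2|$. Summing proves (3), and with it the theorem. ∎

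## D Proof of Theorem 3

### D.1 The construction

Let $n=2^h$ be the largest power of two with $204kn\le\gamma$. For small enough $c$, we have $h\ge1$ and $n>\gamma/(408k)$. Choose $g$ with $2k\le2^g<4k$.

**Trees.** A *triangle block* consists of four disjoint $3$-cycles, and a *square block* of three disjoint $4$-cycles. Both have $12$ nodes. A *hub* is a node adjacent to all nodes of two blocks of its own.

For $s\in\{0,1\}$, let $T_s$ be a complete binary tree whose $n$ leaves are hubs, together with their blocks. Every hub has one block of each kind, except for one *special* hub. This hub has two triangle blocks in $T_0$, and two square blocks in $T_1$. So $T_0$ has $12(n+1)$ nodes in triangle blocks, and $T_1$ has $12(n-1)$.

**The frame.** Take a complete binary tree $B$ of depth $g+h$. Select $k$ vertices at depth $g$ and delete their descendants. These $k$ vertices are the *hidden inputs*. The other $(2^g-k)n\ge kn$ leaves are the *fragile inputs*.

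For every vertex $z$ of $B$, the frame has two *wire* nodes $z^0,z^1$. For every inner vertex $z$ with children $z_1,z_2$, and all bits $b_1,b_2$, it has a *gate* node adjacent to $z_1^{b_1}$, $z_2^{b_2}$ and $z^{b_1\oplus b_2}$. The root $u$ is the wire with superscript $0$ of the root of $B$.

**The graphs.** Given a bit $x_z$ for every input $z$, we extend the frame to a graph $G(x)$.

- If $z$ is hidden, we join $z^{x_z}$ to the top of a copy of $T_0$, and $z^{1-x_z}$ to the top of a copy of $T_1$.
- If $z$ is fragile, we join $z^{x_z}$ to the center of a star with $25$ leaves.

Star centers have degree $26$, hubs have degree $25$, and all other nodes have degree at most $4$. The frame, stars and trees have at most $48kn$, $104kn$ and $52kn$ nodes, respectively. So the size $\gamma'$ of $G(x)$ is at most $204kn\le\gamma$. All nodes are within distance $O(\log\gamma)$ of $u$.

Let $y$ be a bit vector on the inputs, and let $y_z$ be its parity on the inputs in the subtree of $z$. The map $z^b\mapsto z^{b\oplus y_z}$ extends to an isomorphism from $G(x)$ to $G(x\oplus y)$. It fixes $u$ when $y$ has even weight. Thus the rooted graph $G(x)$ depends only on the parity of the weight $|x|$. Our pair consists of the even and the odd version.

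### D.2 Separability

Give level $2i$ to the wires at depth $i$ of $B$, and level $2i+1$ to the gates just below them. Continue the levels down the trees and stars. Then hubs have level $2g+h+1$, star centers have level $2(g+h)+1$, and the levels of adjacent nodes differ by at most one.

For a set $X$ of nodes of $G(x)-S$, let $\Lambda_\theta(X)$ be the set of nodes of $G(x)-S$ with at least $\theta$ neighbors in $X$. If membership in $X$ is determined by $c_\ell$, then membership in $\Lambda_\theta(X)$ is determined by $c_{\ell+1}$. If $X$ lies in levels $\ge i$, then $\Lambda_\theta(X)$ lies in levels $\ge i-1$, and a node of level $i-1$ can only enter it through neighbors of level $i$.

Call a node of $G(x)-S$ *short* if it has degree $2$ and a neighbor of degree $2$. Let $X$ consist of the nodes of degree at least $5$ with at least two short neighbors. A star center has at most one short neighbor, so $X$ consists of hubs. A hub in $X$ has a short neighbor in one of its blocks, so one of its cycles has been reduced to a single edge. This takes one dropout in a triangle, or two in a square. Let $Y$ be the set of nodes of degree $26$, all of which are star centers.

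We now propagate these sets upwards.

1. Apply $\Lambda_1$ to $X$ a total of $h+1$ times, obtaining $X'$.
2. Apply $\Lambda_1$ to $Y$, and then $\Lambda_1\circ\Lambda_2$ a total of $h$ times, obtaining $Y'$.
3. Apply $\Lambda_1\circ\Lambda_2$ to $X'\cup Y'$ a total of $g$ times, obtaining $Z$.

The event $u\in Z$ is determined by $c_d(u)$ for some $d=O(\log\gamma)$. Both $X'$ and $Y'$ lie in levels $\ge2g$, and only propagation that moves up in every step can reach $u$. In such a propagation, a gate requires both wires below it, and a wire requires one gate below it.

Hence $u\in Z$ implies that there are bits $b_z$ on the inputs, of even total weight, with two properties. For each fragile input, $b_z=x_z$. For each hidden input, the tree at $z^{b_z}$ contains a hub of $X$.

Now let $|S|=k$ and $u\in Z$. Then $S$ consists of exactly one triangle-block node below each hidden input $z$. If this node lies in the copy of $T_{s_z}$, then $b_z=x_z\oplus s_z$, so $\sum s_z\equiv|x|\pmod 2$. Conversely, every set $S$ of this form leaves the frame and the stars intact, and gives $u\in Z$. The number of such sets is
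$$\tfrac12\big[(24n)^k+(-1)^{|x|}\,24^k\big].$$
This depends on the parity of $|x|$, so the pair is $k$-separable.

### D.3 The information in one run

We first drop the nodes independently with probability $p$. In each run, we also choose the following uniformly and independently: the vector $x$ among those of the correct parity, the position of the special hub in each tree, and the order of the two blocks at each hub. These choices preserve the rooted isomorphism type, so they do not affect the law of the observation.

Number the nodes of each block from $1$ to $12$, in a fixed way for each kind. Call a block *touched* if it contains a dropped node. The *record* of a run consists of:

- the dropped nodes of the frame;
- for each fragile input $z$, the dropped positions of its star, and also $x_z$ if the center survives;
- for each hidden input $z$, the *tree records* of the trees at $z^0$ and $z^1$, in this order.

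A tree record lists the dropped positions in the tree and its blocks, and the kind of every touched block.

The record determines $|S|$. It also determines the observation at every depth. Indeed, a star without its center is disconnected from $u$. Moreover, each node of an untouched block has two neighbors within the block, and its only other possible neighbor is the hub. By induction on the layers, the twelve nodes share a color, and changing the kind of the block changes no color in the graph.

**Lemma 2.** *Let $R_s$ be the law of the tree record of $T_s$. Then $L(R_0,R_1)\le4(12p+1/n)^2$.*

*Proof.* Each block is touched independently with probability $\rho=1-q^{12}\le12p$. If $\rho>\frac12$, the claim follows from $L\le1$. So let $\rho\le\frac12$.

Add a flag to the record that tells whether both blocks of the special hub are touched. By (F1), this can only increase $L$. The joint law of the flag and the dropped positions does not depend on $s$, so we may condition on them by (F2). The flag is set with probability $\rho^2$, and this case contributes at most $\rho^2$.

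Suppose that the flag is not set. Let $n'$ be the number of hubs with at most one touched block, and let $U$ of them have exactly one. The special hub is uniform among these $n'$ hubs. Each of the remaining hubs shows one block of each kind, in an independent random order, which carries no information.

Encode the kinds of the $U$ singly touched blocks by signs $\sigma_1,\dots,\sigma_U$, with $+1$ for triangles. An ordinary hub gives a uniform sign, and the special hub gives $(-1)^s$. With respect to uniform signs, the law of $\sigma$ thus has density $1+(-1)^s\sum_i\sigma_i/n'$. The conditional distance is the mean square of $\sum_i\sigma_i/n'$ under uniform signs, which is $U/n'^2$.

Given that the flag is not set, we have $n'-1\sim\operatorname{Bin}(n-1,1-\rho^2)$, and hence $\mathbb E[1/n']\le1/(n(1-\rho^2))$. We also have $\mathbb E[U\mid n']=2\rho n'/(1+\rho)\le2\rho n'$. Altogether,
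$$L(R_0,R_1)\le\rho^2+\frac{8\rho}{3n}\le4\Big(\rho+\frac1n\Big)^2.\qquad∎$$

**Combining the inputs.** Let $Q_{z,b}$ be the law of the part of the record that belongs to input $z$, given $x_z=b$. For a fragile input, $L(Q_{z,0},Q_{z,1})=q$. For a hidden input, $Q_{z,b}=R_b\otimes R_{1-b}$, so Lemma 2 and (F3) give $L(Q_{z,0},Q_{z,1})\le16(12p+1/n)^2$.

The frame part of the record is independent of the rest and has the same law for both parities, so it does not affect $L$. Given $x$, the parts of the different inputs are independent. If there are $M$ inputs, their joint laws for the two parities satisfy
$$P_{\rm even}\pm P_{\rm odd}=2^{1-M}\bigotimes_z\big(Q_{z,0}\pm Q_{z,1}\big).$$
Substituting this into the definition of $L$ gives $L(P_{\rm even},P_{\rm odd})=\prod_zL(Q_{z,0},Q_{z,1})$. There are at least $kn$ fragile inputs, so the distance $L_p$ between the two laws of the record satisfies
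$$L_p\le\Big(\frac{16(1+12pn)^2}{n^2}\Big)^ke^{-pkn}\le\Big(\frac{C_1}{n^2}\Big)^ke^{-p\gamma'/408}.\tag{7}$$
Here $C_1=\sup_{y\ge0}16(1+12y)^2e^{-y/2}$ is finite, and we used $\gamma'\le204kn$.

**Dropping exactly $j$ nodes.** Let $L^{(j)}$ be the distance between the two laws of the record when a uniform set of size $j$ is dropped. The record determines $|S|$, and $|S|\sim\operatorname{Bin}(\gamma',p)$ for both parities. So (F2) gives $L_p\ge\Pr[|S|=j]\cdot L^{(j)}$.

Take $p=j/\gamma'$. Then $j$ is a most likely value of $|S|$, and Markov's inequality gives $\Pr[|S|\le2j]\ge\frac12$. Hence $\Pr[|S|=j]\ge1/(4j+2)$. By (7) and $n>\gamma/(408k)$,
$$L^{(j)}\le(4j+2)\,e^{-j/408}\Big(\frac{C_1}{n^2}\Big)^k\le\Big(\frac{C_2k}\gamma\Big)^{2k}$$
for an absolute constant $C_2$ and every $0\le j\le\gamma'$.

By (F1), the same bound holds for the observation at any depth. If $c$ is small enough, the bound is at most $\frac12$, and Lemma 1 shows that at least
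$$\frac1{40}\Big(\frac\gamma{C_2k}\Big)^{2k}\ln t\ \ge\ \Big(\frac{c\gamma}k\Big)^{2k}\ln t$$
runs are necessary. ∎
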